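\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={5.8in,8.4in},centering]{geometry}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\ub}{\underline b}
\newcommand{\us}{\underline\sigma}
\newcommand{\ua}{\underline a}
\newcommand{\sg}{\mathsf g}
\newcommand{\sn}{\mathsf n}
\newcommand{\sw}{\mathsf w}
\newcommand{\nn}[1]{\|#1\|_\star}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}

\begin{document}

\title[Diffusions conditioned on many partial observations]{Elliptic and hypo-elliptic diffusions conditioned on many partial observations}
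\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a multidimensional diffusion of which only $LX_t$ is seen, without noise, on a grid of mesh $1/n$ in $[0,1]$. We describe the conditioned process for large $n$. For analytic coefficients of any degeneracy, a finite recursion produces a map $G$ with the following property. On the event that the path avoids a certain closed null set, $G(X)$ is recovered at a polynomial rate, and the conditional law converges to the law of an explicit guided process, reweighted by an explicit likelihood ratio. We then find the exact rate for every linear functional of the state, and for every $L$, in a class of hypo-elliptic models with state-dependent noise. The exponent is rational and is computed from the degrees of the minors of a transfer matrix. Every rational number in $(0,1/2)$ occurs. The same method gives the optimal rate for a parameter in the diffusion coefficient.
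\end{abstract}

\maketitle

\section{Introduction}

Consider a diffusion in a connected open set $U\subset\RR^d$,
\begin{equation}\label{eq:sde}
\dd X_t=b(X_t)\dd t+\sigma(X_t)\dd W_t,\qquad t\in[0,1],
\end{equation}
where $W$ is a Wiener process in $\RR^{d'}$. The matrix $a=\sigma\sigma'$ may be singular. Fix an $m\times d$ matrix $L$ of rank $m\ge1$, put $\Delta=1/n$ and $t_i=i\Delta$, and let
\[
\cY_n=\sigma(LX_{t_0},\dots,LX_{t_n}),\qquad \cY=\sigma(LX_t,\ 0\le t\le1).
\]
The law of $X$ given $\cY_n$ is what has to be sampled in smoothing, and in data augmentation for partially observed diffusions. Samplers for this law are usually studied with $n$ fixed. The law itself changes a great deal as $n$ grows, and this raises three questions. Which hidden quantities become known? How fast does that happen? What is the law of the part that remains uncertain?

Theorem~\ref{thm:limit} answers the first and third questions for analytic diffusions, away from a singular set, with no ellipticity or structural hypothesis. Theorem~\ref{thm:rate} answers the second question exactly for a class of hypo-elliptic models. This class contains all controllable models whose degenerate part has linear drift and whose noise covariance is constant or affine in the state. Theorem~\ref{thm:par} gives the corresponding result for a parameter.

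\subsection{Literature review}
Bridge samplers based on a guiding term were developed in \cite{DH,Mar,SMZ,BMS} and extended in \cite{MSM,CMS}. Recent Monte Carlo methods for noise-free observations are given in \cite{ZBCJK,SNJ}. These works keep the observation times fixed.

Conditioning on $\cY$ is the singular filtering problem. Bryson and Johansen \cite{BJ} solved the linear case by differentiating the smooth part of the output. The question of when the filtering error vanishes is studied in \cite{KS,vH}. For nonlinear diffusions, Joannides and LeGland \cite{JL} derived the filter when the quadratic variation of the output carries no information. Crisan, Kouritzin and Xiong \cite{CKX} adjoined an informative quadratic variation to the output and obtained a filter on its level sets. These are the closest predecessors of Theorem~\ref{thm:limit}. Our recursion combines the step of \cite{BJ} with that of \cite{CKX}, and our change of measure is of the kind used in \cite{JL}. What we add is that the recursion closes for every analytic system and that its last term captures all exact information. The deterministic analogue is the rank condition of Hermann and Krener \cite{HK}.

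Rates are known in special models. For the volatility of a hidden volatility the rate is $n^{-1/4}$ \cite{Hof,Vet}, and for the Hurst index $H$ of a fractional volatility it is $n^{-1/(4H+2)}$ \cite{CHLRS}. Picard \cite{Pic} used the quadratic variation of a nearly observed process in small-noise filtering. We know of no earlier formula for a general observation matrix and degenerate, state-dependent noise.

\subsection{Review of \cite{BMS}}
Bierkens, van der Meulen and Schauer condition a possibly hypo-elliptic diffusion on one observation $LX_T$. Their guiding term comes from a linear auxiliary process, which has to match $X$ in two respects: in the diffusivity seen through the observation, and in the drift of the smooth observed directions. In their Section~4.1 they find numerically that probability mass can be lost when $LaL'$ depends on a hidden coordinate. No loss is seen when it depends on $Lx$ only.

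\subsection{Approach}
We read a failure of matching as information. If the diffusivity or the noise-free drift of the output is not a function of the output, then dense observations reveal it. We append it to the output and repeat until matching holds. At that point nothing further is revealed, and a guided process gives the conditional law.

For the rates, we treat each revealed quantity as a sensor read in white noise of a certain level. The sensors determine some components of the driving noise down to a certain time scale. The covariance of those components then becomes a new and weaker sensor. We prove that the resulting list of sensors accounts exactly for the information in the data. The upper bounds use a form of pre-averaging \cite{JLMPV}. The lower bounds use integration by parts on Wiener space, in the spirit of the van Trees inequality and of \cite{Gob}.

\subsection{A toy problem}\label{sec:toy}
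Suppose we observe $W^1$ and $\int W^1+\iint W^2$. In continuous time, $W^2$ is found by differentiating the second output, subtracting the first, and differentiating again. On the grid, the Brownian bridges of $W^1$ interfere. They act as a white noise of level $1/n$ on $\int W^2$. Thus $W^2$ is resolved only down to the time scale $n^{-1/2}$, and it is known up to an error $n^{-1/4}$.

If the diffusion coefficient in front of $W^2$ is a monotone function of a third Brownian motion, the data contain about $n^{1/2}$ useful squared increments for estimating it. The third motion is then known up to $n^{-1/8}$. Theorem~\ref{thm:rate} makes such counts rigorous.

\subsection{Outline}
Section~\ref{sec:main} states the results and Section~\ref{sec:ex} gives examples. The limit law is derived in Section~\ref{sec:limit}. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:disc} describes what is left open. The appendix contains the linear algebra.

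\subsection{Frequently used notation}
The generator of $X$ is $\cL$. We write $\nabla F$ for a Jacobian matrix and $A^+$ for a Moore--Penrose inverse. The filtration $(\cF_t)$ is generated by $X_0$ and $W$, and $\EE_t=\EE[\,\cdot\mid\cF_t]$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$. For random variables, $O(\rho)$ means that for every finite $p$ the $L^p$ norm is $\lesssim\rho$, uniformly in any time index.

The degree of a rational function is the degree of its numerator minus that of its denominator. For a vector we take the largest degree of an entry. Terms involving the degree of the zero function are left out of maxima and minima.

\section{Main results}\label{sec:main}

Throughout, $b$ and $\sigma$ are smooth on $U$, and $X$ stays in $U$ during $[0,1]$.

\subsection{The limit of the conditioned process}
For a smooth vector-valued map $F$ put
\[
A_F=\nabla F\,a\,\nabla F',\qquad Q_F=I-A_FA_F^+,\qquad \beta_F=Q_F\,\cL F .
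\]
Thus $A_F$ is the diffusivity of $F(X)$, and $\beta_F$ is its drift in the directions without noise. Where $A_F$ has locally constant rank, $\beta_F$ is smooth. Define
\begin{equation}\label{eq:rec}
G_0(x)=Lx,\qquad G_{j+1}=(G_j,A_{G_j},\beta_{G_j}).
\end{equation}
Fix any integer $k\ge d$. Write $G=G_k$, and write $A,Q,\beta$ for $A_G,Q_G,\beta_G$. Let $R$ be the set of points with a neighbourhood on which $A_{G_0},\dots,A_{G_k}$ have constant ranks, and on which $\nabla G_{k-1}$ and $\nabla G_k$ have the same constant rank. Let $\Omega_R$ be the event that $X$ stays in $R$.

Put $Z=G(X)$. Draw $X_0^\circ$ from the law of $X_0$ given $G(X_0)=Z_0$. With an independent Wiener process $W^\circ$, define the guided process by
\begin{equation}\label{eq:guided}
\dd X^\circ=b\dd t+\sigma\dd W^\circ+a\nabla G'A^+\big(\dd Z-\cL G\dd t-\nabla G\,\sigma\dd W^\circ\big),
\end{equation}
and its weight by
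\begin{equation}\label{eq:Psi}
\Psi=\exp\Big(\int_0^1(\cL G)'A^+\dd Z-\frac12\int_0^1(\cL G)'A^+\cL G\dd t\Big).
\end{equation}
All coefficients are evaluated at $X^\circ$. We set $\Psi=0$ if $X^\circ$ leaves every compact subset of $R$ by time $1$. The symbol $\EE^\circ$ denotes the average over $(X_0^\circ,W^\circ)$ with $Z$ held fixed.

\begin{thm}\label{thm:limit}
Let $b$ and $\sigma$ be real-analytic. Then $R$ is open and $U\setminus R$ is a Lebesgue null set. Suppose that $X_0$ is deterministic or has a density, and that $\PP(\Omega_R)>0$. Under $\PP_R=\PP(\,\cdot\mid\Omega_R)$ the following hold.
\begin{enumerate}
\item[(i)] There are $\epsilon>0$, depending only on $k$, and $\cY_n$-measurable processes $\hat Z^n$ such that $n^\epsilon\sup_t|\hat Z^n_t-Z_t|$ is tight.
\item[(ii)] For every bounded measurable path functional $f$,
\[
\EE_R[f(X)\mid\cY_n]\ \xrightarrow{\ L^1\ }\ \EE_R[f(X)\mid\cY]=\frac{\EE^\circ[f(X^\circ)\Psi]}{\EE^\circ[\Psi]} .
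\]
\item[(iii)] Let $X_0$ have a density and let $g\colon U\to\RR$ be smooth. On the event that $\nabla g(X_0)$ is not in the row space of $\nabla G(X_0)$, every $\cY$-measurable variable almost surely differs from $g(X_0)$.
\end{enumerate}
\end{thm}

\begin{rem}
Unknown parameters can be added to the state as constant coordinates. Parts (i) and (iii) then give a rank condition for learning them on a fixed time interval. Smooth functions of $G$ are learnt at a polynomial rate. A function that varies along the level sets of $G$ cannot be estimated consistently.
\end{rem}

\subsection{Sensors and time scales}\label{sec:sensors}
For the exact rates we use the following model. Analyticity is no longer required.

\begin{ass}\label{ass:model}
The initial state is a known point $x_0$, and
\[
\dd X_t=BX_t\dd t+\Sigma\dd M_t,\qquad \dd M_t=\ub(X_t)\dd t+\us(X_t)\dd W_t .
\]
Here $B$ and $\Sigma$ are constant, $\Sigma$ is a $d\times d'$ matrix of rank $d'$, and $[\Sigma,B\Sigma,\dots,B^{d-1}\Sigma]$ has rank $d$. The matrix $\ua=\us\,\us'$ is positive definite on $U$.
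\end{ass}

Let $H(s)=(sI-B)^{-1}\Sigma$. The \emph{order} of a row vector $c\neq0$ is $r(c)=-\deg cH$. This is the least $r$ with $cB^{r-1}\Sigma\ne0$. After multiplying $L$ by an invertible matrix, we may assume that its rows $c_1,\dots,c_m$ satisfy
\begin{equation}\label{eq:adapted}
r\Big(\sum_j\lambda_jc_j\Big)=\min\{r(c_j):\lambda_j\neq0\}.
\end{equation}
Indeed, it suffices to choose a basis adapted to the nested subspaces $\{c: r(c)\ge j\}\cup\{0\}$. Let $\bar L$ have the rows $c_jB^i$, $0\le i<r(c_j)$. Then $\bar LX$ consists of the outputs and their time derivatives.

A \emph{sensor} is a row vector $c$ together with a weight $w_c>0$. It should be thought of as a reading of $cX$ in white noise of level $n^{-w_c}$. Given a finite list of sensors and $\alpha>0$, let $N(\alpha)$ be the space of finite limits
\begin{equation}\label{eq:N}
\xi=\lim_{s\to\infty}\sum_cP_c(s)\,cH(s),\qquad P_c\in\RR(s),\quad \alpha\deg P_c\le w_c .
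\end{equation}
These $\xi$ give the components $\xi M$ of the noise that are resolved on the time scale $n^{-\alpha}$. As $H(\infty)=0$, the $P_c$ can be taken to be polynomials without constant term.

We build the list in stages. Start with the \emph{sampled sensors} $c_1,\dots,c_m$, with weights $r(c_j)$, and put $N_0=\{0\}$. Stage $k=1,2,\dots$ runs as follows.
\begin{enumerate}
\item Let $\alpha_k$ be the largest $\alpha>0$ with $N(\alpha)\not\subset N_{k-1}$. If there is none, put $K=k-1$ and stop.
\item Put $N_k=N(\alpha_k)$. Let $a_k(x)$ be the matrix of the quadratic form $\ua(x)$ restricted to $N_k$.
\item Add the rows of the matrix $C_k$ of Assumption~\ref{ass:flat} to the list, each with weight $\alpha_k/2$.
\end{enumerate}

\begin{ass}\label{ass:flat}
At each stage there is a matrix $C_k$ with independent rows, possibly none, such that $a_k(x)$ is a smooth function of $C_kx$, and $C_kx$ is a smooth function of $(\bar Lx,a_k(x))$.
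\end{ass}

If $\ua$ is constant or affine, this holds for all $B$, $\Sigma$, $\ub$ and $L$: take a basis for the linear parts of the entries of $a_k$.

The space $N(\alpha)$ depends on $\alpha$ only through the integers $\lfloor w_c/\alpha\rfloor$. Hence the maximum in step (1) is attained and is rational. Step (3) does not change $N(\alpha)$ for $\alpha>\alpha_k/2$. Therefore $1=\alpha_1>\dots>\alpha_K$ and $K\le d'$. For the final list, $N(\alpha)\subset N_{k-1}$ whenever $\alpha>\alpha_k$, where we put $\alpha_{K+1}=0$.

\subsection{Exact rates}
Form a matrix $T$ over $\RR(s)$ with weighted rows $(T_i,w_i)$. Its rows are the $d'$ unit rows, with weight $0$, and the row $cH$, with weight $w_c$, for each sensor in the final list. For a set $I$ of rows put $w(I)=\sum_{i\in I}w_i$. For a row vector $\omega\ne0$ define
\begin{gather}
\Lambda(\alpha)=\max_{|I|=d'}\big\{w(I)+\alpha\deg\det T_I\big\},\qquad
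\Lambda_\omega(\alpha)=\max_{|J|=d'-1}\Big\{w(J)+\alpha\deg\det\begin{bmatrix}T_J\\ \omega H\end{bmatrix}\Big\},\notag\\
\nu(\omega)=\min_{0\le\alpha\le1}\big\{\Lambda(\alpha)-\Lambda_\omega(\alpha)-\alpha/2\big\}.\label{eq:nu}
\end{gather}
The function being minimised is piecewise linear with rational coefficients, so $\nu(\omega)$ is rational.

\begin{defn}
Random variables $F_n$ have \emph{exact rate} $n^{-\nu}$ if two conditions hold. First, $n^\nu(F_n-F_n^*)$ is tight, where $F_n^*$ is a conditional median given $\cY_n$. Second,
\begin{equation}\label{eq:anti}
\lim_{\lambda\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\hat F}\ \PP\big(|F_n-\hat F|\le\lambda n^{-\nu}\big)=0,
\end{equation}
where the supremum is over all $\cY_n$-measurable $\hat F$.
\end{defn}

\begin{thm}\label{thm:rate}
Let Assumptions~\ref{ass:model} and~\ref{ass:flat} hold. Let $0<t<1$ and $\bar t=(\lfloor nt\rfloor+\frac12)/n$. For every $\omega\neq0$, the variable $\omega X_{\bar t}$ has exact rate $n^{-\nu(\omega)}$.
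\end{thm}

We use the midpoint $\bar t$ so that the statement also covers the observed coordinates.

\begin{thm}\label{thm:par}
In Assumption~\ref{ass:model}, let $\us$ depend smoothly on a parameter $\theta$ in an open interval. Let $\theta$ have a prior density and be independent of $W$. Suppose that $a_1,\dots,a_{k-1}$ do not depend on $\theta$ and satisfy Assumption~\ref{ass:flat}. Suppose also that $\alpha_k$ exists and that $\theta$ is a smooth function of $(\bar Lx,a_k(x,\theta))$. Then $\theta$ has exact rate $n^{-\alpha_k/2}$.
\end{thm}

\section{Some hypo-elliptic models}\label{sec:ex}

\begin{ex}{\bf The experiment of \cite{BMS}.}
Let
\[
\dd X_1=\tfrac1{10}(X_2-X_1)\dd t,\qquad \dd X_2=\ub(X)\dd t+\gamma(X)\dd W,\qquad L=[1\ \ 1],
\]
with $\ub$ analytic, and let $X_0$ have a density. If $\gamma=2+\frac12\cos(Lx)$, then every $G_j$ is a function of $Lx$. Here $R=\RR^2$, and the initial value of $X_1$ is never determined.

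Now let $\gamma=2+\frac12\cos x_2$. Then $G_1$ contains $\gamma^2$ and $G_2$ contains $-\gamma^3\sin x_2$. So $G_2$ is an immersion and determines $x_2$ modulo $2\pi$. The map $G_3$ then determines the drift of $x_1$, hence $x_2-x_1$, hence $x$. With $k=3$ we have $R=\RR^2$, and the whole path is revealed. This is the choice of $\gamma$ for which \cite{BMS} report a loss of mass.
\end{ex}

\begin{ex}{\bf Every rational exponent occurs.}
Let $1\le p<q$ be integers and let $\mathcal I$ denote integration in time. The state consists of $W^1$, $W^2$ and their iterated integrals up to orders $p$ and $q$ respectively. We observe $\mathcal I^{p-1}W^1$ and $\mathcal I^pW^1+\mathcal I^qW^2$. The sensor rows of $T$ are $[s^{-p},0]$ with weight $p$ and $[s^{-p-1},s^{-q-1}]$ with weight $p+1$. For the coordinate $W^2$ we have $\omega H=[0,1/s]$. On $[0,1]$,
\[
\Lambda(\alpha)=(p+1)(1-\alpha)+(p-q\alpha)^+,\qquad \Lambda_\omega(\alpha)=(p+1)(1-\alpha)-\alpha .
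\]
Hence $\nu=p/(2q)$.

A limit \eqref{eq:N} with a non-zero second entry requires polynomials of degrees at least $q$ and $q+1$, and $-s^q$, $s^{q+1}$ give one. So $\alpha_2=p/q$. If $W^2$ is multiplied by an unknown $\theta>0$, then $\theta$ also has exact rate $n^{-p/(2q)}$.
\end{ex}

\begin{ex}{\bf Volatility with inertia.}
Let
\[
\dd X_1=e^{X_2}\dd W^1,\quad \dd X_2=X_3\dd t,\quad \dd X_3=e^{X_4}\dd W^2,\quad \dd X_4=\dd W^3,
\]
and observe $X_1$. The sensors are $x_1,x_2,x_4$, with weights $1,\frac12,\frac18$, and $(\alpha_1,\alpha_2,\alpha_3)=(1,\frac14,\frac18)$. For $x_2,x_3,x_4$ the function $\Lambda-\Lambda_\omega$ equals $\max(\frac12,2\alpha)$, $\max(\frac12-\alpha,\alpha)$ and $\max(\frac18,\alpha)$ respectively. The exact rates are $n^{-3/8}$, $n^{-1/8}$ and $n^{-1/16}$. Adding smooth drifts to the three noisy equations does not change them, provided there is no explosion.
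\end{ex}

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:limit}

\subsection{Closure of the recursion}
If $F=\Phi(F_0)$, then $A_F=\nabla\Phi A_{F_0}\nabla\Phi'$, and so $Q_F\nabla\Phi A_{F_0}=0$. It\^o's formula gives
\begin{equation}\label{eq:chain}
\beta_F=Q_F\big(\nabla\Phi\,\beta_{F_0}+\tfrac12\nabla^2\Phi:A_{F_0}\big).
\end{equation}
Thus $A_F$ and $\beta_F$ are determined by $\Phi$ and $(F_0,A_{F_0},\beta_{F_0})$.

On matrices of a fixed rank, $Q_F$ is a rational function of $A_F$. By induction, all entries of $G_j$ are quotients of functions analytic on $U$. Hence each of the matrices $A_{G_j}$ and $\nabla G_j$, $j\le k$, has one and the same rank outside a closed null set. The rank of $\nabla G_j$ is non-decreasing in $j$ and lies between $1$ and $d$. So for some $j\le d-1$ the ranks of $\nabla G_j$ and $\nabla G_{j+1}$ agree.

By the constant rank theorem, $G_{j+1}$ is then locally a function of $G_j$. By \eqref{eq:chain} the same is true of all later terms. Hence the open set $R$ has full measure, and $\nabla G$ has a constant rank $\ell$ on it.

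\subsection{Recovery of $Z$}
Interpolation recovers $LX$ uniformly with error $O_\PP(n^{-1/3})$. Suppose that $F(X)$, with $F=G_j$, is recovered uniformly with error $O_\PP(\rho)$ on $\Omega_R$, where $\rho$ is a negative power of $n$. By stopping, we may assume that $X$ stays in a compact subset of $R$.

Divide $[0,1]$ into windows $J$ of length $\asymp h^{1/2}$. Divide each window into steps $[s_i,s_{i+1}]$ of length $\asymp h$, and let $F_{(i)}$ be the increment of $F(X)$ over a step. It\^o's formula and the Burkholder--Davis--Gundy (BDG) inequality give, uniformly in $s\in J$,
\[
\frac1{|J|}\sum_iF_{(i)}F_{(i)}'=A_F(X_s)+O(h^{1/4}),\qquad
\frac1{|J|}\sum_iQ_F(X_{s_i})F_{(i)}=\beta_F(X_s)+O(h^{1/4}).
\]
For the second relation, note that $Q_F\nabla F\sigma=0$. The integrand of its martingale part is therefore $O(h^{1/2})$. As all moments are controlled, the largest error over all windows is $O_\PP(h^{2/9})$.

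Inserting the estimate of $F(X)$ in the first sum costs $O_\PP(\rho/h)$. With $h=\rho^{1/2}$ we recover $A_F(X)$ with error $O_\PP(\rho^{1/9})$. Its non-zero eigenvalues are bounded below along the path. So projecting on the eigenspaces of the estimate with eigenvalue below $1/\log n$ recovers $Q_F(X)$ with the same error. The second sum, with $h=\rho^{1/18}$, then recovers $\beta_F(X)$ with error $O_\PP(\rho^{1/81})$.

This proves (i). In particular, $Z$ and $LX$ generate the same $\sigma$-field under $\PP_R$, up to null sets.

\subsection{The change of measure}
For $x\in R$, let $\pi(x)$ be the germ at $G(x)$ of the image under $G$ of a small neighbourhood of $x$. It is a germ of an $\ell$-dimensional analytic submanifold. These germs form a second countable manifold $\cM$, which is Hausdorff by the identity theorem. We have $G=\iota\circ\pi$, where $\pi$ is a submersion and $\iota$ is an immersion.

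Locally $G_k=\Phi(G_{k-1})$, and $\Phi$ can be chosen to depend only on the germ. By \eqref{eq:chain}, $A$, $Q$ and $\beta$ are therefore smooth functions on $\cM$.

Two $\ell$-dimensional analytic submanifolds meet with different germs only in a set of $\ell$-dimensional measure zero. Covering $\cM$ by countably many charts, we see that $\iota$ is injective outside a null set. Under either hypothesis on $X_0$, it follows that $\pi(X_0)$ is almost surely a function of $G(X_0)$.

Put $\Gamma=a\nabla G'A^+$ and $\tilde\cL=\cL-(\Gamma\cL G)\cdot\nabla$. Then
\[
\tilde\cL(\phi\circ G)=\nabla\phi\,\beta+\tfrac12\nabla^2\phi:A .
\]
So $\tilde\cL$ induces a diffusion operator on $\cM$, with smooth coefficients and diffusivity of constant rank.

On a new probability space, with expectation $\tilde\EE$, let $X_0^\circ$ have the law of $X_0$. Run the induced diffusion $\tilde\pi$ from $\pi(X_0^\circ)$ up to its lifetime, using independent noise. Put $\tilde Z=\iota(\tilde\pi)$, and solve \eqref{eq:guided} with $\tilde Z$ in place of $Z$.

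We claim that $\pi(X^\circ)=\tilde\pi$. We have
\[
\nabla G\,\Gamma=I-Q,\qquad Q\nabla G\,\sigma=0,\qquad (I-\Gamma\nabla G)a(I-\Gamma\nabla G)'=a-\Gamma A\Gamma'.
\]
With $E=\Gamma(A(\tilde\pi)-A)\Gamma'$ and all other coefficients evaluated at $X^\circ$, it follows that
\[
\dd[X^\circ]=(a+E)\dd t,\qquad
\dd G(X^\circ)=\beta\dd t+(I-Q)\dd\tilde Z+\tfrac12\nabla^2G:E\dd t .
\]
On the other hand, $\dd\tilde Z=\beta(\tilde\pi)\dd t+(I-Q(\tilde\pi))\dd\tilde Z$. While $\pi(X^\circ)$ and $\tilde\pi$ lie in the same small chart, the It\^o coefficients of $G(X^\circ)-\tilde Z$ are thus bounded by a multiple of its norm. Gronwall's lemma, applied chart by chart, proves the claim up to the lifetime of $X^\circ$.

Consequently $X^\circ$ has diffusivity $a$. Since $A^+\beta=0$, it has drift $b-\Gamma\cL G$. The integral $\int(\cL G)'A^+\dd\tilde Z$ is a local martingale. Its stochastic exponential at time $1$ is $\Psi$, and its bracket with $X^\circ$ is $\int\Gamma\cL G\dd t$. Apply Girsanov's theorem up to the exit time from a compact subset of $R$, and let the subset increase to $R$. This gives
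\begin{equation}\label{eq:gir}
\EE[f(X)\ind_{\Omega_R}]=\tilde\EE[f(X^\circ)\Psi].
\end{equation}

In particular, the law of $Z$ under $\PP_R$ is absolutely continuous with respect to that of $\tilde Z$. So the functionals of $\tilde Z$ just constructed are defined at $Z$, and they solve \eqref{eq:guided} and \eqref{eq:Psi} there. Given $\tilde Z$, the point $X_0^\circ$ has the law of $X_0$ given $G(X_0)=\tilde Z_0$, and $W^\circ$ is an independent Wiener process.

Multiplying $f$ in \eqref{eq:gir} by an arbitrary functional of $G(X)$ yields the equality in (ii). For the convergence, note that $\cY_n\subset\cY$, and that bounded continuous functions of finitely many values of $LX$ are dense in $L^1(\cY)$. Each such function is a limit of $\cY_n$-measurable ones.

For (iii), the map $(\pi,g)$ is a submersion on the open subset of $R$ where $\nabla g$ is outside the row space of $\nabla G$. Restricted to that set, the law of $g(X_0^\circ)$ given $\tilde Z$ has no atoms. The assertion now follows from \eqref{eq:gir}. \qed

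\section{Upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:par}}\label{sec:upper}

Write $\varpi=\Lambda-\Lambda_\omega$ and $\nu=\nu(\omega)$. For a column $z\in\RR(s)^{d'}$ put
\[
\kappa_\alpha(z)=\max_i\,(w_i+\alpha\deg T_iz).
\]
Lemma~\ref{lem:alg} in the appendix relates these quantities.

\subsection{Reduction to bounded coefficients}\label{sec:red}
Choose coordinates in $\RR^{d'}$ so that each $N_k$ is spanned by the first $\dim N_k$ unit rows. This leaves $\kappa_\alpha$ unchanged, and hence also $\varpi$, by Lemma~\ref{lem:alg}(b). An index $l$ has \emph{level} $k$ if $\dim N_{k-1}<l\le\dim N_k$. The remaining indices have level $K+1$, and we put $C_{K+1}=I$.

The law of $X$ depends on $\us$ only through $\ua$, so we take $\us$ to be the lower triangular Cholesky factor. A row $\us_l$ of level $k$ is then a smooth function of $C_kx$.

Fix a compact set $\cK\subset U$. Cut off $\ub$ outside $\cK$. Using a cut-off in the variable $C_kx$, interpolate between each row $\us_l$ and the $l$-th unit row. This gives a model on $\RR^d$ which agrees with the original one until $X$ leaves $\cK$. In the new model $\ub$, $\us$ and $\us^{-1}$ are bounded with all their derivatives, and rows of level $k$ still depend only on $C_kx$. We work in this model from now on.

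A \emph{statistic} is a random variable that agrees with a function of the data on the event that $X$ stays in $\cK$. That event has probability as close to one as we wish. Also, $\PP(|\hat F-F_n|>\rho)\le\epsilon$ for a $\cY_n$-measurable $\hat F$ implies $\PP(|F_n^*-F_n|>2\rho)\le3\epsilon$. So it suffices to find a statistic with error $O(n^{-\nu})$ and to prove \eqref{eq:anti} in the new model.

\subsection{Proxies}
Block lengths will have the form $2^j\Delta$, so that the grids of blocks are nested.

\begin{defn}
A Lipschitz function $f$ has an \emph{$\alpha$-proxy} if the following holds for a block length $\delta\asymp n^{-\alpha}$. For each block $I_i=[i\delta,(i+1)\delta]\subset[0,1]$ there is an $\cF_{(i+1)\delta}$-measurable statistic $S_i$ with
\begin{equation}\label{eq:proxy}
S_i=O(1),\qquad \EE_{i\delta}S_i=f(X_{i\delta})+O(\delta^{1/2}),\qquad
\EE_{i\delta}\big[S_i(W_{(i+1)\delta}-W_{i\delta})\big]=O(\delta).
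\end{equation}
\end{defn}

The block length can be increased by keeping the first statistic in each longer block. Finitely many $\alpha$-proxies can therefore be given a common block length.

\begin{lem}\label{lem:ring}
The entries of $\bar Lx$ have $\alpha$-proxies for $0<\alpha\le1$. If the entries of $f$ have $\alpha$-proxies and $\phi\in C_c^\infty$, then every Lipschitz function equal to $\phi(f)$ on $\cK$ has one too.
\end{lem}

\begin{proof}
Forward difference quotients at a grid point $u$ estimate $\bar LX_u$ with error $O(\Delta^{1/2})$. This gives the first claim.

For the second, let $\hat f_i$ be the average of the $\lceil\delta^{-1/2}\rceil$ statistics preceding $S_i$. If there are fewer, let $\hat f_i=f(x_0)$. By Burkholder's inequality, $\hat f_i=f(X_{i\delta})+O(\delta^{1/4})$. Taylor's formula shows that $\phi(\hat f_i)+\nabla\phi(\hat f_i)(S_i-\hat f_i)$ satisfies \eqref{eq:proxy} for $\phi(f)$. Finally, adding a function of $X_{i\delta}$ that vanishes on $\cK$ turns a statistic into a statistic.
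\end{proof}

We now define estimates $\hat c(\psi)$ of $\int\psi_s\,cX_s\dd s$ for a sensor $c$ and a deterministic $\psi$.

Let $c$ be a sampled sensor of order $r$. On $[t_i,t_{i+1})$, replace $cX$ by its interpolating polynomial at $t_i,\dots,t_{i+r-1}$. The $(r-1)$-th derivative of $cX$ is $cB^{r-1}X$. By Taylor's formula, the interpolation error at time $s$ is $\int p(s,s')\dd(cB^{r-1}X_{s'})$ for a deterministic kernel $p$. The kernel satisfies $|p|\lesssim\Delta^{r-1}$ and vanishes unless $s'\in[t_i,t_{i+r}]$. It is unchanged when both arguments are shifted by $\Delta$. Thus
\begin{equation}\label{eq:read1}
\hat c(\psi)-\int\psi\,cX\dd s=\int p_\psi\dd(cB^{r-1}X),\qquad \|p_\psi\|_{q}\lesssim\Delta^r\|\psi\|_{q}\quad(1\le q\le\infty).
\end{equation}
Moreover, $\int p_\psi\dd s$ does not change when $\psi$ is shifted by a multiple of $\Delta$.

Now let $c$ be a sensor added at stage $k$, and suppose that $cx$ has an $\alpha_k$-proxy. Put $\hat c(\psi)=\sum_iS_i\int_{I_i}\psi$ and $\epsilon_i=S_i-\EE_{i\delta}S_i$. Then
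\begin{equation}\label{eq:read2}
\hat c(\psi)-\int\psi\,cX\dd s=\sum_i\epsilon_i\int_{I_i}\psi+O(\delta^{1/2}\|\psi\|_1).
\end{equation}
In both cases, BDG shows that the error is $O(n^{-w_c}\|\psi\|_2)$.

\subsection{Each stage produces its sensors}

\begin{lem}\label{lem:stage}
For $k\le K$, the entries of $a_k(x)$ and of $C_kx$ have $\alpha_k$-proxies.
\end{lem}

\begin{proof}
We use induction on $k$. By Lemma~\ref{lem:ring} and Assumption~\ref{ass:flat}, it suffices to treat $\xi\ua\tilde\xi'$ for $\xi,\tilde\xi\in N_k$. We shall multiply two estimated noise increments whose errors live on disjoint time intervals.

\emph{Step 1: an exact identity.} Represent $\xi$ as in \eqref{eq:N}, with $\alpha=\alpha_k$ and polynomials without constant term. Only sensors with $w_c\ge\alpha_k$ occur. Each is either sampled or comes from an earlier stage. In the second case it has a proxy with $\delta\asymp n^{-2w_c}$.

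Write $\sum_cP_c(s)c=\sum_{j\ge1}s^j\gamma_j$ and put $\lambda_j=\sum_{i\ge j}\gamma_iB^{i-j}$. The polynomial part of $\sum_cP_c\,cH$ is $\sum_js^{j-1}\lambda_j\Sigma$. Hence $\lambda_1\Sigma=\xi$, and $\lambda_j\Sigma=0$ for $j\ge2$. With $\partial$ denoting the time derivative, it follows that $\gamma_jX=\lambda_jX-\partial(\lambda_{j+1}X)$. For smooth $\psi$ supported in $[0,1]$, integration by parts gives a telescoping sum:
\begin{equation}\label{eq:tele}
\sum_c\int\big(P_c(-\partial)\psi\big)\,cX\dd s=\int\psi\dd(\lambda_1X).
\end{equation}

\emph{Step 2: two test functions.} Take a block length $\tau\asymp n^{-\alpha_k}$ with $\tau\ge d\Delta$. The proxies in use have $\delta\lesssim\tau^2$. Split a block $[u,u+8\tau]$ into
\[
J_-=[u,u+2\tau],\qquad J_0=[u+2\tau,u+6\tau],\qquad J_+=[u+6\tau,u+8\tau].
\]
In the variable $y=(s-u)/\tau$, let $\psi$ be a fixed smooth function supported in $[0,7]$ and equal to one on $[1,6]$. Let $\tilde\psi=\int_{y-1}^y\varphi$, where $\varphi$ is smooth, is supported in $[2,3]$, and has integral one.

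Let $Y$ be $\tau^{-1/2}$ times the estimate of the left side of \eqref{eq:tele}. Define $\tilde Y$ in the same way from $\tilde\xi$ and $\tilde\psi$. We have $|P_c(-\partial)\psi|\lesssim n^{w_c}$, and likewise for $\tilde\psi$. Freezing $\us$ at time $u$ in \eqref{eq:read1} and \eqref{eq:tele}, and using \eqref{eq:read2}, gives
\[
Y=\sg+\sn_-+\sn_++O(\tau^{1/2}),\qquad \tilde Y=\tilde\sg+\sn_0+O(\tau^{1/2}).
\]
Here $\sg=\tau^{-1/2}\int h_s\,\us(X_u)\dd W_s$, and $\tilde\sg$ has the same form with $\tilde h$ in place of $h$. The rows $h,\tilde h$ are deterministic and bounded.

Only derivatives of the test functions are applied to the data. Hence $h=\xi$ on $J_0$, and $\tilde h$ is supported in $J_0$. Each derivative of $\tilde\psi$ is the difference of a function and its shift by $\tau$. The kernels from \eqref{eq:read1} therefore contribute nothing to $\int\tilde h$, and $\int\tilde h=\tau\tilde\xi$.

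For $*\in\{-,0,+\}$, the term $\sn_*$ collects, over the sensors with proxies, sums $\sum_i\rho_i\epsilon_i$ over the blocks $I_i\subset J_*$. The coefficients satisfy $|\rho_i|\lesssim(\delta/\tau)^{1/2}$, so $\sn_*=O(1)$.

\emph{Step 3: moments.} Let $\sw_*$ be the increment of $W$ over $J_*$, divided by $\tau^{1/2}$. Let $\EE^*$ denote conditioning at the left end of $J_*$. Then
\begin{equation}\label{eq:nmom}
\EE^*\sn_*=0,\qquad \EE^*[\sn_*\sw_*]=O(\tau),\qquad \EE^*[\sn_*\sw_*\sw_*']=O(\tau^{1/2}).
\end{equation}
To see this, split the increment of $W$ into its parts before, during and after $I_i$. By \eqref{eq:proxy}, the product of $\epsilon_i$ with one or two components of the increment has conditional mean $O(\delta)$. Also $\delta\sum_i|\rho_i|\lesssim(\delta\tau)^{1/2}\lesssim\tau^{3/2}$, which gives \eqref{eq:nmom}.

The part of $\sg$ coming from $J_0$ is $\xi\us(X_u)\sw_0$. Martingale increments over different intervals are orthogonal. Therefore
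\[
\EE_u[Y\tilde Y]=\EE_u[\sg\tilde\sg]+O(\tau^{1/2})=\xi\ua(X_u)\tilde\xi'+O(\tau^{1/2}).
\]
It remains to show that $\EE_u[Y\tilde Y\sw]=O(\tau^{1/2})$, where $\sw=\sw_-+\sw_0+\sw_+$. Put $Y_0=\tilde\sg+\sn_0$. There are four terms.
\begin{itemize}
\item $\EE_u[\sg\tilde\sg\sw]=0$, as a third moment of centred Gaussian variables.
\item Conditioned on $\cF_{u+6\tau}$, the product $\sg\sw$ becomes a quadratic polynomial in $\sw_0$. Its coefficients are $O(1)$ and $\cF_{u+2\tau}$-measurable. So $\EE_u[\sg\sn_0\sw]=O(\tau^{1/2})$ by \eqref{eq:nmom}.
\item $\EE_u[\sn_+Y_0\sw]=\EE_u[Y_0\,\EE^+(\sn_+\sw_+)]=O(\tau)$.
\item $\EE_u[\sn_-Y_0\sw]=\EE_u[\sn_-\EE^0(Y_0\sw_0)]=O(\tau)$, since $\EE^0(\tilde\sg\sw_0)$ is $\cF_u$-measurable.
\end{itemize}
Thus the products $Y\tilde Y$ form a proxy with block length $8\tau$.
\end{proof}

\subsection{Summing over scales}
Let a rational function act on functions supported in $[0,\infty)$ as the causal convolution operator with that Laplace transform. An operator of degree at most zero is bounded on $L^2[0,1]$. Put $\bar X_s=X_s-e^{Bs}x_0$ for $s\ge0$. For smooth $g$ supported in $[0,\infty)$, the stochastic Fubini theorem gives $g*c\bar X=(cHg)*\dd M$.

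Take a smooth $\phi$ supported in $[0,1]$, with integral one and with vanishing moments up to a sufficiently high order. Put $\phi_\tau=\tau^{-1}\phi(\cdot/\tau)$. For $\tau=2^{-j}\in[\Delta,1]$, let $g_1=\phi_1$, and let $g_\tau=\phi_\tau-\phi_{2\tau}$ if $\tau<1$. Write $\tau=n^{-\alpha}$, and take $\omega H=\sum_iP_iT_i$ from Lemma~\ref{lem:alg}(a).

Only finitely many functions $P_i$ occur as $\alpha$ varies. Factoring out $s^{\deg P_i}$ and using the vanishing moments gives
\[
\|P_ig_\tau\|_{L^2[0,1]}\lesssim\tau^{-\deg P_i-1/2}.
\]
Now $(g_\tau*\omega\bar X)(\bar t)$ is a sum with one term for each row of $T$. A sensor row contributes $(P_ig_\tau*c\bar X)(\bar t)$, which we estimate by \eqref{eq:read1} or \eqref{eq:read2}. A unit row contributes an integral of $P_ig_\tau$ against a component of $M$, which we estimate by zero. The error at this scale is
\[
O\Big(\sum_in^{-w_i}\tau^{-\deg P_i-1/2}\Big)=O\big(n^{-(\varpi(\alpha)-\alpha/2)}\big).
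\]
The exponent has finitely many linear pieces, with slopes in $\mathbb Z+\frac12$. On each piece the errors therefore form a geometric sequence with ratio different from one. Their total is $O(n^{-\nu})$.

For the smallest $\tau$, the remainder $\omega\bar X-\phi_\tau*\omega\bar X$ is an integral against $M$. Its kernel has $L^2$ norm $\lesssim\Delta^{r(\omega)-1/2}$, by the same factorisation. By Lemma~\ref{lem:alg}(d),
\begin{equation}\label{eq:triv}
\nu\le r(\omega)-\tfrac12 .
\end{equation}
This proves the upper bound in Theorem~\ref{thm:rate}.

For Theorem~\ref{thm:par}, include $\theta$ in $\cF_0$ and cut off in $\theta$ as well. The proof of Lemma~\ref{lem:stage} gives an $\alpha_k$-proxy for $a_k(x,\theta)$. Lemma~\ref{lem:ring} then gives one for $\theta$ on the blocks inside $[\frac12,1]$, where the initial value is not needed. The average of these statistics is $\theta+O(n^{-\alpha_k/2})$. \qed

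\section{Lower bounds in Theorems~\ref{thm:rate} and~\ref{thm:par}}\label{sec:lower}

We construct a vector field on Wiener space that moves $\omega X_{\bar t}$ by $n^{-\nu}$, fixes every observation, and has bounded divergence.

Let $\cD$ be the Malliavin derivative, $\cD_u$ the derivative in the direction $u$, and $\cD^*$ the divergence. We use two facts from \cite[Proposition~1.3.1 and Theorem~2.2.2]{Nua}. First,
\[
\EE(\cD^*u)^2\le\|u\|_{1,2}^2:=\EE\|u\|^2+\EE\|\cD u\|^2 .
\]
Second, the solution of an SDE whose coefficients have bounded derivatives of all orders is bounded in every Malliavin--Sobolev space, uniformly on $[0,1]$. The same holds for its Jacobian.

Put $\nn F=\|F\|_{L^8}+\|\cD F\|_{L^4}$. Let $g$ be bounded with bounded derivative, and let $F_s$ be adapted. H\"older's inequality and BDG give
\begin{equation}\label{eq:star}
\nn{g(X_s)F}\lesssim\nn F,\qquad \Big\|\int F_s\dd W_s\Big\|_\star^2\lesssim\int\nn{F_s}^2\dd s .
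\end{equation}

Set $\delta_k=n^{-\alpha_k}$ for $k\le K$, and set $\delta_{K+1}=\eta$ for a fixed $\eta\in(0,1)$. Constants may depend on $\eta$ unless we say otherwise.

\subsection{Two deterministic perturbations}
Let $\alpha$ attain the minimum in \eqref{eq:nu}, and put $\tau=n^{-\alpha}$. Take $z$ giving equality in Lemma~\ref{lem:alg}(b). Multiplying by a scalar preserves equality, so we may assume that $z$ and $Hz$ are polynomial.

Let $\varphi_0$ be smooth and supported in $\{|y|\le\min(t,1-t)/2\}$. Near zero, let it be a constant multiple of $y^{\deg\omega Hz}$. Put
\[
\varphi(s)=\tau^{-1/2}n^{-\kappa_\alpha(z)}\varphi_0\big((s-\bar t)/\tau\big),\qquad
e^0=(Hz)(\partial)\varphi,\qquad v^0=z(\partial)\varphi .
\]
Then $\partial e^0=Be^0+\Sigma v^0$. For a suitable choice of the constant, $\omega e^0(\bar t)=n^{-\nu}$. Let $J$ be the interval $|s-\bar t|\le\tau/4$. For every sensor $c$,
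\begin{equation}\label{eq:e0}
|v^0|+n^{w_c}|ce^0|\lesssim\tau^{-1/2}\ind_J,\qquad |e^0|\lesssim\tau^{1/2}\ind_J .
\end{equation}

The displacement $e^0$ changes the diffusion coefficient. We therefore also need to undo a kick in each noise direction cheaply. Let $l$ have level $k$, and let $\mathbf e_l$ be the $l$-th unit column. By Lemma~\ref{lem:alg}(c) there is $z_l$ with $z_l(\infty)=\mathbf e_l$ and $\kappa_{\alpha_k}(z_l)\le0$. Let $q$ be a monic common denominator of $z_l$ and $Hz_l$, of degree $j$. Let $\zeta$ be smooth, equal to one near $0$ and to zero on $[1,\infty)$. For $s>0$ put
\[
\varphi_l(s)=\frac{s^{j-1}}{(j-1)!}\,\zeta(s/\delta_k),\qquad
\Theta_l=(qHz_l)(\partial)\varphi_l,\qquad \Upsilon_l=(qz_l)(\partial)\varphi_l .
\]
Then $\partial\Theta_l=B\Theta_l+\Sigma\Upsilon_l$ and $\Theta_l(0)=\Sigma\mathbf e_l$. Both functions vanish after time $\delta_k$. For any row $c$ we have $|c\Theta_l|\lesssim\delta_k^{-1-\deg cHz_l}$. Hence, for every sensor $c$,
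\begin{equation}\label{eq:kick}
|\Theta_l|\lesssim1,\qquad |\Upsilon_l|+n^{w_c}|c\Theta_l|\lesssim\delta_k^{-1},\qquad
|\omega\Theta_l|\lesssim\delta_k^{-1/2}n^{-\nu}.
\end{equation}
The last bound uses Lemma~\ref{lem:alg}(b) and $\varpi(\alpha_k)-\alpha_k/2\ge\nu$. The first bound is uniform in $\eta$.

At level $K+1$, either $\omega Hz_l=0$, or $\nu\le\varpi(0)\le0$. In both cases $|\omega\Theta_l|\lesssim n^{-\nu}$ uniformly in $\eta$.

\subsection{The tangent process}
Solve the linear stochastic Volterra equation
\begin{equation}\label{eq:volt}
e_s=e^0_s+\sum_l\int_0^s\Theta_l(s-r)\dd m^l_r,\qquad \dd m^l=(\nabla\us_l(X)e)\dd W .
\end{equation}
Picard iteration with \eqref{eq:star} gives a solution. By Gronwall's lemma, uniformly in $\eta$,
\begin{equation}\label{eq:esmall}
\sup_s\nn{e_s}^2\lesssim\tau,\qquad \int_0^1\nn{e_s}^2\dd s\lesssim\tau^2 .
\end{equation}
Put
\[
v_s=v_s^0+\sum_l\int_0^s\Upsilon_l(s-r)\dd m_r^l,\qquad u=\us(X)^{-1}\big(v-\nabla\ub(X)e\big).
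\]
Then $\dd e=Be\dd s+\Sigma(v\dd s+\dd m)$ and $e_0=0$. This is the variational equation of $X$ in the adapted direction $u$. So $e=\cD_uX$.

Define $\mu_k(s)=\delta_k^{-1}\nn{C_ke_s}^2$ and $p_k=\delta_k^{-1}\ind_{[0,\delta_k]}$. A row of level $k$ depends only on $C_kx$, so $\nn{\nabla\us_l(X)e}^2\lesssim\delta_k\mu_k$. Apply $C_k$ to \eqref{eq:volt}. Use the first bound in \eqref{eq:kick} for levels $j\le k$, and the second for levels $j>k$. With \eqref{eq:star} and \eqref{eq:e0} this gives
\begin{equation}\label{eq:system}
\mu_k(s)\lesssim\tau^{-1}\ind_J(s)+\sum_{j\le k}\int_0^s\mu_j+\sum_{j>k}(p_j*\mu_j)(s).
\end{equation}
For $q\in\{1,\infty\}$, let $x_k$ be the $L^q[0,1]$ norm of $e^{-\lambda s}\mu_k(s)$. Then
\[
x_k\lesssim\|\tau^{-1}\ind_J\|_q+\lambda^{-1}\sum_jx_j+\sum_{j>k}x_j .
\]
Backward induction on $k$ removes the last sum. A large fixed $\lambda$ then absorbs the middle term. We obtain
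\begin{equation}\label{eq:mu}
\int_0^1\mu_k\lesssim1,\qquad \sup_s\mu_k(s)\lesssim\tau^{-1}.
\end{equation}
Together with \eqref{eq:esmall}, this also gives
\begin{equation}\label{eq:window}
\sup_s\int_{s-\delta_k}^s\mu_k\lesssim\min(\delta_k/\tau,\ \tau^2/\delta_k)\le\delta_k^{1/3}.
\end{equation}

Let $\mu=\tau^{-1}\ind_J+\sum_kp_k*\mu_k$. By \eqref{eq:e0} and \eqref{eq:kick}, for every sensor $c$,
\begin{equation}\label{eq:cost}
\nn{v_s}^2+n^{2w_c}\nn{ce_s}^2\lesssim\mu(s).
\end{equation}
In particular, $\|u\|_{1,2}\lesssim1$. We also have
\begin{equation}\label{eq:grid}
\sum_i\Delta\mu(t_i)\lesssim1,\qquad \max_i\Delta\mu(t_i)\to0 .
\end{equation}
The first claim follows from \eqref{eq:mu}, because $\tau,\delta_k\ge\Delta$. For the second, use \eqref{eq:window}. The term $\Delta\tau^{-1}\ind_J(t_i)$ tends to zero if $\alpha<1$. It vanishes if $\alpha=1$, since $J$ then contains no grid point.

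\subsection{Restoring the observations}
The field $u$ still moves $LX_{t_i}$ slightly. We correct this inside each sampling interval.

Let $V_h=\int_0^he^{Bs}\Sigma\Sigma'e^{B's}\dd s$ and $V=V_\Delta$. Consider rows $c_j$ of orders $r_j$ that satisfy \eqref{eq:adapted}. The matrix $(\Delta^{1-r_i-r_j}c_iVc_j')$ converges to the Gram matrix in $L^2[0,1]$ of the functions $y^{r_j-1}c_jB^{r_j-1}\Sigma/(r_j-1)!$. These functions are linearly independent by \eqref{eq:adapted}. Applying this to the rows of $L$, and also to a full basis with property \eqref{eq:adapted}, gives
\begin{equation}\label{eq:gram}
(Lx)'(LVL')^{-1}Lx\lesssim\Delta\sum_{j\le m}n^{2r_j}(c_jx)^2,\qquad
e^{Bh}Ve^{B'h}\le V_{2\Delta}\lesssim V\quad(0\le h\le\Delta).
\end{equation}
Put $f_i=-VL'(LVL')^{-1}Le_{t_i}$. Then $L(e_{t_i}+f_i)=0$ and $f_0=0$. By \eqref{eq:cost} and \eqref{eq:gram},
\[
\nn{V^{-1/2}f_i}^2\lesssim\Delta\mu(t_i).
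\]

Write $X_{t_{i+1}}=e^{B\Delta}X_{t_i}+V^{1/2}\Xi_i$, where
\[
\Xi_i=\int_{t_i}^{t_{i+1}}\rho_s\dd M_s,\qquad \rho_s=V^{-1/2}e^{B(t_{i+1}-s)}\Sigma,\qquad \int_{t_i}^{t_{i+1}}\rho\rho'=I .
\]
Both $\Xi_i$ and its Jacobian $\nabla\Xi_i$ with respect to $X_{t_i}$ are bounded in every Malliavin--Sobolev space, uniformly in $i$ and $n$. For $s\in[t_i,t_{i+1}]$ we have $\cD_s\Xi_i=\rho_s\us(X_s)+O(1)$. Hence
\[
\Gamma_i:=\int_{t_i}^{t_{i+1}}\cD_s\Xi_i\,(\cD_s\Xi_i)'\dd s=\int_{t_i}^{t_{i+1}}\rho\,\ua(X)\rho'\dd s+O(\Delta^{1/2}).
\]
The last integral lies in a fixed compact set of positive definite matrices.

Let $\chi_0$ be a smooth cut-off with compact support in the positive definite matrices, equal to one near that set. Put $\chi=\prod_i\chi_0(\Gamma_i)$. The probability that some $\Gamma_i$ lies outside the interior of $\{\chi_0=1\}$ decays faster than any power of $n$. Therefore $1-\chi$ and $\cD\chi$ tend to zero in every $L^p$. Let $\Gamma_i^\sharp$ be a smooth compactly supported function of $\Gamma_i$ that equals $\Gamma_i^{-1}$ on the support of $\chi_0$. Define
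\[
y_i=V^{-1/2}(f_{i+1}-e^{B\Delta}f_i)-\nabla\Xi_i\,f_i,\qquad
\tilde u_s=(\cD_s\Xi_i)'\,\Gamma_i^\sharp y_i\quad(t_i\le s<t_{i+1}).
\]
On $\{\chi\neq0\}$, the chain rule gives
\[
\cD_{\tilde u}X_{t_{i+1}}=\big(e^{B\Delta}+V^{1/2}\nabla\Xi_i\big)\cD_{\tilde u}X_{t_i}+V^{1/2}y_i .
\]
By induction, $\cD_{\tilde u}X_{t_i}=f_i$ on that event. The pieces of $\tilde u$ have disjoint supports in time. So H\"older's inequality, \eqref{eq:gram} and \eqref{eq:grid} give $\|\tilde u\|_{1,2}^2\lesssim\sum_i\Delta\mu(t_i)\lesssim1$, and the same bound holds with the factor $\chi$ included. The field $\bar u=\chi(u+\tilde u)$ thus satisfies
\begin{equation}\label{eq:field}
\cD_{\bar u}(LX_{t_i})=0\quad\text{for all }i,\qquad \EE(\cD^*\bar u)^2\lesssim1 .
\end{equation}

\subsection{Completion of the proof of Theorem~\ref{thm:rate}}
Put $F=\omega X_{\bar t}$ and $h_n=n^\nu\cD_{\bar u}F$. We claim that
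\begin{equation}\label{eq:hn}
\limsup_n\EE|h_n-1|\le C\eta^{1/2},
\end{equation}
with $C$ independent of $\eta$. Recall that $\omega e^0(\bar t)=n^{-\nu}$.

Consider the stochastic integrals in \eqref{eq:volt}, multiplied by $\omega$, at time $\bar t$. By \eqref{eq:kick} and \eqref{eq:window}, one of level $k\le K$ has variance $\lesssim n^{-2\nu}\delta_k^{1/3}$. By \eqref{eq:esmall}, one of level $K+1$ has variance $\lesssim\eta n^{-2\nu}$, uniformly in $\eta$.

For the correction, let $t_i<\bar t<t_{i+1}$ and write
\[
F=\omega e^{B\Delta/2}X_{t_i}+\int_{t_i}^{\bar t}\omega e^{B(\bar t-s)}\Sigma\dd M_s .
\]
The kernel is $\lesssim\Delta^{r(\omega)-1}$, and $|\omega e^{B\Delta/2}V^{1/2}|\lesssim\Delta^{r(\omega)-1/2}$ by \eqref{eq:gram}. Hence
\[
\EE|\chi\cD_{\tilde u}F|\lesssim\Delta^{r(\omega)-1/2}\max_i(\Delta\mu(t_i))^{1/2}.
\]
This is $o(n^{-\nu})$ by \eqref{eq:triv} and \eqref{eq:grid}, and \eqref{eq:hn} follows.

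Take a smooth $\psi$ with $|\psi|\le2\lambda$, whose derivative $\dot\psi$ takes values in $[0,1]$ and equals one on $[-\lambda,\lambda]$. Let $\hat F$ be a smooth compactly supported function of the data. Then $\cD_{\bar u}\hat F=0$ by \eqref{eq:field}, and integration by parts gives
\[
\EE\big[\dot\psi(n^\nu(F-\hat F))\,h_n\big]=\EE\big[\psi(n^\nu(F-\hat F))\,\cD^*\bar u\big].
\]
By almost sure approximation and dominated convergence, the identity holds for every $\cY_n$-measurable $\hat F$. Therefore
\begin{equation}\label{eq:final}
\PP\big(|F-\hat F|\le\lambda n^{-\nu}\big)\le2\lambda\,\EE|\cD^*\bar u|+\EE|h_n-1| .
\end{equation}
Let $n\to\infty$, then $\lambda\to0$, then $\eta\to0$. This proves \eqref{eq:anti}. \qed

\subsection{Completion of the proof of Theorem~\ref{thm:par}}
Cut off in $\theta$ as well as in $x$. Property \eqref{eq:anti} passes to absolutely continuous priors, so we may take $\theta$ to be standard Gaussian. We treat it as one more coordinate of the Wiener space.

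Use only the sensors present before stage $k$. Give level $k$ to all indices $l>\dim N_{k-1}$, and put $C_k=I$. Rows of lower level do not depend on $\theta$. Lemma~\ref{lem:alg}(c) again provides $\Theta_l$ and $\Upsilon_l$ satisfying the first two bounds in \eqref{eq:kick}. In \eqref{eq:volt} take $e^0=0$, $v^0=0$ and
\[
\dd m^l=\big(\nabla\us_l\,e+\delta_k^{1/2}\partial_\theta\us_l\big)\dd W .
\]
Then $e$ is the derivative of $X$ when $W$ moves in the direction $u$ and $\theta$ moves at speed $\delta_k^{1/2}$.

Add $1$ to the definition of $\mu_k$. Then \eqref{eq:system}, \eqref{eq:mu}, \eqref{eq:cost} and the first part of \eqref{eq:grid} hold with $\tau=1$ and $J=[0,1]$. The correction $\tilde u$ does not move $\theta$. We obtain a field that satisfies \eqref{eq:field} and $\cD_{\bar u}\theta=\chi n^{-\alpha_k/2}$. Now \eqref{eq:final} applies with $F=\theta$, $\nu=\alpha_k/2$ and $h_n=\chi$. \qed

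\section{Discussion}\label{sec:disc}

\subsection{Paths that leave the regular set}
The event $\Omega_R$ cannot be removed from Theorem~\ref{thm:limit}. Let $\dd X_1=X_3\dd t+X_2\dd W$, $\dd X_2=\dd t$ and $\dd X_3=0$, and observe $(X_1,X_2)$. Then $R=\{x_2\neq0\}$, and $G$ does not involve $x_3$. Yet as $X_2$ approaches zero,
\[
\int X_2^{-2}\dd X_1\Big/\int X_2^{-2}\dd t\ \longrightarrow\ X_3 .
\]
A crossing of the singular set can thus act as an additional exact observation. We do not describe the conditional law across such crossings.

\subsection{Curved sensors}
Theorem~\ref{thm:rate} requires coordinates in which the degenerate drift and the revealed quantities are both linear. Outside this class we have only the crude exponent of Theorem~\ref{thm:limit}(i). We expect that an exact formula there must account for unresolved L\'evy areas, which have no counterpart in the matrix $T$.

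\subsection{Sampling for finite $n$}
The guided process \eqref{eq:guided} samples the limit law. For finite $n$, Theorem~\ref{thm:rate} gives the width that a good proposal must reproduce in each direction. We do not construct a proposal whose weights remain stable as $n$ grows. The sensor list suggests a linear auxiliary model from which to start.

\appendix
\section{Degrees of minors}

The exchange argument below is standard for valuated matroids; see \cite{Mur}.

\begin{lem}\label{lem:alg}
Let $\alpha\ge0$.
\begin{enumerate}
\item[(a)] One can write $\omega H=\sum_iP_iT_i$ with $\min_i(w_i-\alpha\deg P_i)=\varpi(\alpha)$. The $P_i$ come from a finite set that does not depend on $\alpha$.
\item[(b)] If $\omega Hz\neq0$, then $\kappa_\alpha(z)-\alpha\deg\omega Hz\ge\varpi(\alpha)$. Equality holds for some $z$.
\item[(c)] Let $\zeta\in\RR^{d'}$ be annihilated by $N(\alpha')$ for all $\alpha'>\alpha$. Then there is $z$ with $z(\infty)=\zeta$ and $\kappa_\alpha(z)\le0$.
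\item[(d)] $\varpi(1)=r(\omega)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $I$ attain the maximum defining $\Lambda(\alpha)$, and write $T_j=\sum_{i\in I}P_{ji}T_i$. By Cramer's rule, $P_{ji}$ is the ratio of the minor with row $i$ replaced by row $j$ to $\det T_I$. Maximality of $I$ gives
\begin{equation}\label{eq:exch}
w_j+\alpha\deg P_{ji}\le w_i\qquad\text{whenever }P_{ji}\neq0 .
\end{equation}
So the maximum defining $\kappa_\alpha$ may be restricted to $i\in I$. By multilinearity, the maximum defining $\Lambda_\omega$ may be restricted to $J\subset I$. Expanding $\omega H$ in the rows of $T_I$ by Cramer's rule now gives (a).

The inequality in (b) follows from (a). For equality, let $i$ attain the minimum in (a). Take $z$ with $T_iz=1$ and with $T_jz=0$ for the other $j\in I$.

For (c), choose $I$ maximal for all $\alpha'$ slightly larger than $\alpha$. By continuity it is also maximal for $\alpha$. Define $z$ by $T_iz=T_i\zeta$ for the unit rows in $I$, and $T_iz=0$ for the sensor rows in $I$. Then $\kappa_\alpha(z)\le0$.

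Let $T_j$ be any unit row. By \eqref{eq:exch} at $\alpha'$, the coefficients $P_{ji}$ of the unit rows in $I$ have finite limits at infinity. Hence the sum over the sensor rows has a finite limit $\xi$, and $\xi\in N(\alpha')$ by \eqref{eq:exch}. As $\xi\zeta=0$,
\[
T_j\zeta=\sum_{i\in I\text{ unit}}P_{ji}(\infty)\,T_i\zeta=(T_jz)(\infty).
\]
Thus $z(\infty)=\zeta$.

For (d), every row satisfies $w_i+\deg T_i\le0$. So at $\alpha=1$ the unit rows form a maximal set. The expansion in (a) then gives $\varpi(1)=-\deg\omega H$.
\end{proof}

\end{document}
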